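# PERIOD DOUBLING CONDITION FOR BUCK CONVERTERS: A SHORT PROOF USING SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fang and Abed located period doubling in the buck converter at the intersection of two graphs obtained by harmonic balance. Their condition is proved here from one superposition identity: a period-two waveform is a period-one waveform with a pulse added or removed. The converter is in continuous conduction mode, and its linear part has a periodic impulse response with mild continuity properties. This covers every strictly proper rational transfer function with no pole at the frequencies in the condition. Intersection of the graphs is shown to be necessary for period-two modes to branch off. It is sufficient if the graphs cross and the nominal waveform switches transversally once per cycle. For such a waveform and a rational linear part, intersection of any kind is equivalent to a multiplier at $-1$. An example shows that graphs which merely touch need not produce period-two modes.**

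## I. INTRODUCTION

Period doubling is a well documented way for a buck converter to lose its nominal operating condition (Hamill *et al.*, 1992; Fossas and Olivar, 1996). Fang and Abed (2001) gave an exact condition for it in terms of the transfer function of the loop. They expressed the source voltage as a function of the switching instant in two ways, their Eqns. (9) and (11), and stated that period doubling occurs if and only if the two graphs intersect.

Their derivation expands the period-one and period-two square waves in Fourier series, subtracts the switching conditions, and takes a limit term by term. The limiting series need not converge absolutely, and the argument addresses necessity only. The series were later summed in closed form (Fang, 2012b; El Aroudi, 2012), and a state space version of the limiting argument is given in (El Aroudi, 2017).

The other established route is linearization. In (Fang, 1997), summarized in (Fang, 2012a), the Jacobian of the sampled-data map is computed, and a short determinant argument gives the condition for a multiplier at $-1$. To reach the harmonic balance form, one then substitutes the periodic orbit and identifies a matrix expression with the series. A geometric linearization of the modulator is given in (Mouton *et al.*, 2018). Passing from either linearization to actual period-two solutions takes a bifurcation theorem and a check of its hypotheses.

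In this work, the period-two waveform is compared directly with a period-one waveform. The comparison shows that the period-two switching equations are the two equations of Fang and Abed, perturbed by integrals and averages over short intervals. Necessity then follows from continuity, and sufficiency at a crossing follows from the intermediate value theorem. No square wave is expanded, no limit is taken inside a series, no Jacobian is evaluated, and no bifurcation theorem is used.

The ingredients are classical. Describing periodic modes by a periodic response function and switching conditions goes back to the theory of relay and pulse-modulated systems (Rosenwasser, 1969; Tsypkin, 1984; Gelig and Churilov, 1998). For the buck converter, see (Churilov, 2006). Subtracting the two switching conditions and dividing by the offset between the switching instants is taken from Fang and Abed. The simplification lies in Eqn. (8) below and its use in both directions.

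The words "if and only if" need some care. Suppose that the nominal waveform switches transversally once per cycle. If period doubling means a multiplier at $-1$, the equivalence holds as stated for a rational linear part (Theorem 2). If it means that period-two modes coalesce with the nominal mode, then intersection is necessary and crossing is sufficient (Theorem 1). With this second meaning, sufficiency is false for graphs that only touch (Example 2). Stability of the period-two modes is not considered.

The model and the assumptions are set out in Section II, and the condition is proved in Section III. Section IV draws the consequence for feedforward control. Section V contains two examples, and Section VI concludes.

## II. DYNAMIC MODEL

The unified model of Fang and Abed (2001) for continuous conduction mode is used. A modulator produces a square wave $v_{\mathrm d}$ with levels $0$ and $V_s>0$. This wave drives a real linear system $G(s)$, whose output is added to a constant $gV_r$ to form the control signal $y$. The source voltage $V_s$ is the bifurcation parameter.

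The clock period is $T$, and $\omega_s=2\pi/T$. Within each cycle, $y$ is compared with the ramp $h(t)=V_l+V_mt/T$, $0\le t\le T$, where $V_m=V_h-V_l$. Write

$$\ell(t)=h(t)-gV_r .$$

### A. Linear Part

The $2T$-periodic impulse response of $G$ is

$$p(t)=\frac1{2T}\sum_{n=-\infty}^{\infty}G\Big(\frac{jn\omega_s}{2}\Big)e^{jn\omega_st/2}. \tag{1}$$

**Standing assumption.** The series (1) is the Fourier series of a function that is continuous on $(0,2T)$ and has finite limits at both ends. Its symmetric partial sums converge to that function on $(0,2T)$.

The assumption holds for any $G$, rational or not, for which (1) converges absolutely. It also holds for every strictly proper rational $G$ with no pole at the points $jn\omega_s/2$. Indeed, if $G(s)=E(sI-A)^{-1}B$ is a minimal realization, then $I-e^{2AT}$ is invertible. Integration shows that the smooth function

$$p(t)=Ee^{At}(I-e^{2AT})^{-1}B,\qquad 0<t<2T,$$

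has the coefficients in (1), and Dirichlet's theorem gives convergence. The excluded poles, including $s=0$, are exactly those at which a term of the Fang–Abed formulas is undefined.

Convolution with $p$ multiplies the $n$th harmonic by $G(jn\omega_s/2)$. The periodic response to a $2T$-periodic input is therefore

$$y(t)=gV_r+\int_0^{2T}p(t-\tau)\,v_{\mathrm d}(\tau)\,d\tau . \tag{2}$$

### B. Switching Conditions

Under leading-edge modulation, $v_{\mathrm d}=V_s$ when $y<h$, and $v_{\mathrm d}=0$ otherwise. Other modulators are treated in Section III.E. For $a,b\in(0,T)$, define the $2T$-periodic wave

$$v_{a,b}(t)=\begin{cases}V_s, & t\in(a,T)\cup(T+b,2T),\\ 0,&\text{elsewhere in }[0,2T),\end{cases} \tag{3}$$

and let $y_{a,b}$ be its response (2). The wave is a *mode* if the modulator, driven by $y_{a,b}$, reproduces it. It is a period-one mode if $a=b$ and a period-two mode otherwise.

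A time shift by $T$ exchanges $a$ and $b$. Hence every mode satisfies the switching conditions

$$y_{a,b}(a)=h(a),\qquad y_{b,a}(b)=h(b). \tag{4}$$

As in (Fang and Abed, 2001), *period doubling occurs* at a period-one mode $(V_*,d_*)$ if there is a sequence of period-two modes with $(V_s,a,b)\to(V_*,d_*,d_*)$.

### C. Regular Operation

The point $(V_s,d)$ is called *regular* if $h-y_{d,d}$ is negative on $[0,d)$, is positive on $(d,T]$, and has positive one-sided slopes at $d$. This is the usual nominal waveform, with one transversal switching per cycle. In particular, it is a period-one mode.

Near a regular point $(V_*,d_*)$, every solution of (4) is a mode. To see this, differentiate (2) between switching instants:

$$\dot y_{a,b}(t)=V_s\,[\,p(t-a)-p(t-T)+p(t-T-b)-p(t)\,].$$

Let $V_s$ be near $V_*$, and let $t,a,b$ be near $d_*$ with $t\ne a$. Then this slope is close to one of the two one-sided slopes of the nominal response. So $h-y_{a,b}$ is strictly increasing on a fixed interval around $d_*$, and it changes sign there at $a$. On the rest of $[0,T]$ it has the nominal sign, because $y_{a,b}$ is uniformly close to the nominal response. Exchanging $a$ and $b$ handles the second cycle.

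## III. PROOF OF THE BIFURCATION CONDITION

### A. Period-One Mode

Adding (1) to its shift by $T$ removes the odd harmonics:

$$q(t):=p(t)+p(t+T)=\frac1T\sum_{k=-\infty}^{\infty}G(jk\omega_s)e^{jk\omega_st}. \tag{5}$$

By (2), $y_{d,d}(d)=gV_r+V_s\int_d^Tq(d-\tau)\,d\tau$. Since $q$ is $T$-periodic, this equals $gV_r+V_sf(d)$, where

$$f(d):=\int_d^Tq(t)\,dt=\Big(1-\frac dT\Big)G(0)+\frac1\pi\,\mathrm{Im}\sum_{k=1}^\infty\frac{1-e^{jk\omega_sd}}{k}\,G(jk\omega_s). \tag{6}$$

The second form holds because any Fourier series may be integrated term by term. The period-one switching condition is thus

$$\ell(d)=V_sf(d). \tag{7}$$

This gives the first graph of Fang and Abed, $V_s=\ell(d)/f(d)$.

### B. Period-Two Mode

The waves $v_{a,b}$ and $v_{a,a}$ differ, in each period $2T$, by a single pulse between $T+a$ and $T+b$. By (2), this pulse changes the response at time $a$ by $-V_s\int_{T+a}^{T+b}p(a-\tau)\,d\tau$. Substituting $t=a-\tau+2T$ gives

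$$\boxed{\;y_{a,b}(a)=gV_r+V_s\Big[f(a)+\int_T^{T+a-b}p(t)\,dt\Big]\;} \tag{8}$$

for either order of $a$ and $b$. The pulse lies one clock period away from the instant of observation, so the possible jump of $p$ at $0$ plays no part.

Take $a=d$ and $b=d+\delta$ with $\delta\neq0$, and insert (8) in (4):

$$\ell(d)=V_s\Big[f(d)-\int_{T-\delta}^{T}p\Big],\qquad \ell(d+\delta)=V_s\Big[f(d+\delta)+\int_T^{T+\delta}p\Big].$$

Keep the first equation, and replace the second by the difference multiplied by $T/\delta$. Then (4) is *equivalent* to

$$\ell(d)=V_sf_\delta(d),\qquad V_m=V_sH_\delta(d), \tag{9}$$

where

$$f_\delta(d)=f(d)-\int_{T-\delta}^Tp,\qquad H_\delta(d)=\frac T\delta\Big[\int_{T-\delta}^{T+\delta}p-\int_d^{d+\delta}q\Big]. \tag{10}$$

### C. Bifurcation Point

The function $p$ is continuous at $T$, and $q$ is continuous on $(0,T)$. Hence, as $\delta\to0$,

$$f_\delta(d)\to f(d),\qquad H_\delta(d)\to H(d):=T\,[\,2p(T)-q(d)\,], \tag{11}$$

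uniformly on compact subintervals of $(0,T)$. By (1), $2Tp(T)=\sum_n(-1)^nG(jn\omega_s/2)$. Subtracting the series (5) for $Tq(d)$ gives

$$H(d)=2\,\mathrm{Re}\sum_{k=1}^\infty\Big[(1-e^{jk\omega_sd})\,G(jk\omega_s)-G\big(j(k-\tfrac12)\omega_s\big)\Big]. \tag{12}$$

Thus $V_s=V_m/H(d)$ is the second graph of Fang and Abed.

With denominators cleared, the graphs *intersect* at $(V_*,d_*)$ when

$$\ell(d_*)=V_*f(d_*),\qquad V_m=V_*H(d_*). \tag{13}$$

They *cross* there if, in addition, $f(d_*)\ne0$ and the function $\Delta=\ell H-V_mf$ takes both signs in every neighborhood of $d_*$. The first requirement says only that the first graph is defined at $d_*$. The function $\Delta$ is $fH$ times the vertical gap between the graphs. No condition on their slopes is imposed, and the case $V_m=0$ is included.

**Theorem 1.** *Let the standing assumption hold, and let $V_*>0$ and $0<d_*<T$.*

*(a) If period doubling occurs at $(V_*,d_*)$, then the graphs intersect there.*

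*(b) If the graphs cross at a regular point $(V_*,d_*)$, then period doubling occurs there. In fact, for every small $\delta>0$ there is a period-two mode with $b-a=\delta$, and these modes tend to the period-one mode as $\delta\to0$.*

*Proof.* (a) Let $\delta\to0$ in (9), using (11).

(b) The continuous functions $\Delta_\delta=\ell H_\delta-V_mf_\delta$ converge to $\Delta$. In any given interval around $d_*$, the function $\Delta_\delta$ therefore takes both signs once $\delta$ is small, and so it has a zero there. Let $d_\delta$ be a zero nearest to $d_*$, and put $V_\delta=\ell(d_\delta)/f_\delta(d_\delta)$. Then $(V_\delta,d_\delta)$ solves (9) and tends to $(V_*,d_*)$. By Section II.C, it is a mode for small $\delta$. ∎

### D. Multiplier at $-1$

Period doubling is often identified with an eigenvalue $-1$ of the linearized sampled-data map, which sends the state at one clock instant to the state at the next. These eigenvalues are the *multipliers* of the mode. Eqn. (8) also gives the condition in this form, whose agreement with harmonic balance is reported in (Fang, 1997; Fang, 2012a).

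**Theorem 2.** *Let $G$ be strictly proper and rational, with no pole at the points $jn\omega_s/2$, and take a minimal realization. A regular period-one mode $(V_*,d_*)$ has the multiplier $-1$ if and only if the graphs intersect at $(V_*,d_*)$.*

*Proof.* The first equation of (13) holds by (7). Fix $V_s=V_*$. For a cycle that starts in state $x$ and is switched at time $a$, let $\Psi(x,a)$ be the final state and let $\sigma(x,a)=h(a)-y(a)$. Both functions are smooth, and $\partial\Psi/\partial x=e^{AT}$.

By regularity, $\partial\sigma/\partial a>0$ at the mode, and nearby trajectories switch once, at the nearby root of $\sigma=0$. So $-1$ is a multiplier exactly when some nonzero $w=(\xi,\alpha)$ satisfies

$$D\Psi\,w=-\xi,\qquad D\sigma\,w=0 .$$

The matrix $I+e^{AT}$ is invertible, being a factor of $I-e^{2AT}$. The solutions of the first equation therefore form a line.

Let $x(\theta)$ be the initial state of the periodic response to $v_{d_*+\theta,\,d_*-\theta}$. It is smooth in $\theta$, since $I-e^{2AT}$ is invertible. A shift by $T$ reverses $\theta$, so $\Psi(x(\theta),d_*+\theta)=x(-\theta)$. Differentiating at $\theta=0$ shows that $w=(x'(0),1)$ spans the line. By (8),

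$$D\sigma\,w=\frac{d}{d\theta}\Big[\ell(d_*+\theta)-V_*f(d_*+\theta)-V_*\int_T^{T+2\theta}p\,\Big]_{\theta=0}=\frac{V_m-V_*H(d_*)}{T}.$$

This vanishes exactly when the second equation of (13) holds. ∎

### E. Trailing-Edge Modulation and Current Mode Control

Under trailing-edge modulation the wave is $V_s-v_{a,b}$. By linearity, (8) holds with $p$ and $f$ replaced by $-p$ and $G(0)-f$. Both theorems follow by the same proofs, with $G(0)-f$ and $-H$ in place of $f$ and $H$.

In current mode control, the switch is also latched from the first crossing until the next clock pulse. The conditions (4) are unchanged. Regularity is then needed only up to the switching instant, and the proofs are otherwise the same.

## IV. FEEDFORWARD CONTROL

The proof of Theorem 1(a) uses only continuity, so it remains valid when $V_l$ and $V_h$ depend continuously on $V_s$. For the feedforward law $V_l=k_lV_s$, $V_h=k_hV_s$ of Fang and Abed, period doubling thus requires

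$$H(d_*)=k_h-k_l .$$

This proves their design rule: the bifurcation is prevented if $k_h-k_l$ lies outside the range of $H$.

Since (9) is exact, it also applies away from the bifurcation. Every period-two mode of the form (3) satisfies $H_\delta(d)=k_h-k_l$. By (10), no such mode exists, whatever the size of $\delta$, if

$$k_h-k_l>T\,\Big(2\sup_{(0,2T)}p-\inf_{(0,T)}q\Big).$$

## V. ILLUSTRATIVE EXAMPLES

Neither example is used in the proofs above.

**Example 1** (an approximate numerical check). Under proportional voltage mode control with an ideal capacitor, $G(s)\approx g_1/(LCs^2)$ at the nonzero harmonics. Up to a constant, which cancels in (11), this corresponds to $p(t)\approx-g_1(t-T)^2/(4TLC)$. Hence

$$H(d)\approx\frac{g_1}{4LC}\,\big[d^2+(T-d)^2\big],$$

in agreement with (Fang, 2012b; El Aroudi, 2012). The circuit of (Hamill *et al.*, 1992) has $T=400\ \mu$s, $L=20$ mH, $C=47\ \mu$F, $g_1=8.4$ and $V_m=4.4$ V. At the instant $d_*=204\ \mu$s reported by Fang and Abed, $V_m/H(d_*)\approx24.6$ V. Their exact value is $24.5$ V.

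**Example 2** (touching is not sufficient). In normalized units, let $T=4$, $V_m=88$ and $gV_r=V_h$, so that $\ell(t)=22(t-4)$. Let $G$ have the impulse response

$$P(t)=2+4(t-4)-3(t-4)^2$$

on $(0,8)$, and zero afterwards. Then $p=P$ on $(0,8)$, the standing assumption holds, and

$$q(t)=-6t^2+32t-60,\qquad f(d)=2(d-4)(d^2-4d+14),\qquad H(d)=8(3d^2-16d+32).$$

The two graphs are

$$V_s=\frac{11}{d^2-4d+14},\qquad V_s=\frac{11}{3d^2-16d+32}.$$

Their denominators differ by $2(d-3)^2$, so they touch at $(V_*,d_*)=(1,3)$. This point is regular, because (2) gives

$$h(t)-y_{3,3}(t)=\begin{cases}(t-3)(6t+14),&0\le t\le3,\\ (t-3)(118-18t),&3\le t\le4.\end{cases}$$

Introduce the midpoint $c=d+\delta/2$. From (10),

$$H_\delta(d)=H(c)-6\delta^2,\qquad f_\delta(d)=f(c)+\tfrac12(3c-4)\delta^2-\tfrac{\delta}{8}H_\delta(d).$$

It follows that

$$K(c,\delta):=\Delta_\delta\big(c-\tfrac\delta2\big)=-88\,\big[\,4(4-c)(c-3)^2+(3c-8)\delta^2\,\big].$$

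By (9), a period-two mode requires $K=0$. But $K<0$ whenever $8/3<c<4$ and $\delta\ne0$. So no period-two modes approach the intersection.

The same happens for some stable rational transfer functions. For small $\varepsilon>0$, take the impulse response

$$e^{-\varepsilon t}P(t)-e^{-\varepsilon(t+8)}P(t+8),\qquad t>0 .$$

Its transfer function is strictly proper and rational, with its only pole at $-\varepsilon$. Its sum over shifts by multiples of $8$ telescopes to $p(t)=e^{-\varepsilon t}P(t)$ on $(0,8)$. The function $K$ is now smooth in $(c,\delta,\varepsilon,gV_r)$. It is even in $\delta$, because

$$\frac\delta T\,K=\ell(a)f_{-\delta}(b)-\ell(b)f_\delta(a),\qquad a=c-\tfrac\delta2,\quad b=c+\tfrac\delta2 .$$

At the unperturbed point, $K=\partial K/\partial c=0$, the Hessian in $(c,\delta)$ is negative definite, and $\partial K/\partial(gV_r)=-88$. By the implicit function theorem, $c$ and $gV_r$ can be adjusted with $\varepsilon$ so that $K=\partial K/\partial c=0$ still holds at $\delta=0$. By evenness and continuity of the Hessian, $K$ again has a strict local maximum there, equal to zero. Regularity persists by the continuity argument of Section II.C. The graphs thus intersect at a regular mode, and $-1$ is a multiplier, yet no period-two mode lies nearby.

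## VI. CONCLUSIONS

The harmonic balance condition for period doubling in the buck converter follows from the superposition identity (8). The series in the condition equals $T[2p(T)-p(d)-p(d+T)]$, a combination of three values of the periodic impulse response. Under the standing assumption, intersection of the two graphs is necessary for period doubling, and a crossing at a regular mode is sufficient. For a regular mode with a rational linear part, intersection is equivalent to a multiplier at $-1$. If actual period-two modes are required, crossing cannot be weakened to touching.
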